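# Spurious weak joint stochastic dominance among $d$ normal assets lasts for $d^{(1+o(1))d}$ observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how far weak joint stochastic dominance can be carried from the comparison of two given assets to the selection of a portfolio from data. A pair of portfolios is called spurious if the second dominates the first in the sample although its true mean is not larger. We consider $n$ independent observations of $d$ jointly normal returns, with arbitrary means and nonsingular covariance matrix. As $d\to\infty$, the probability that a spurious pair exists tends to one if $3\le n\le (cd)^d$, for an absolute constant $c>0$, and tends to zero if $n\ge(d\log^{16}d)^d$. In the first range the pair can also be chosen to pass the paired Student's t test at any fixed level. The upper bound does not extend to all elliptical distributions. For eight or more returns uniformly distributed on a solid ellipsoid, the probability stays bounded away from zero as $n\to\infty$.

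## 1 Introduction

Stochastic dominance has long been used to rank investments. Its classical versions compare marginal distributions, whereas asset returns are dependent and are observed together. Montes et al. (2020) and Belzunce and Martínez-Riquelme (2026) independently proposed a criterion that uses the joint distribution. In the notation of the latter authors, $X$ is smaller than $Y$ in the *weak joint stochastic dominance*, written $X\le_{\rm st:wj}Y$, if $X-Y\le_{\rm st}Y-X$.

Belzunce and Martínez-Riquelme show that, for elliptical vectors, the criterion reduces to $E[X]\le E[Y]$. They also construct a Kolmogorov-Smirnov type statistic $S_n^{st:wj}\ge0$ for testing it on a given pair, and they propose to improve portfolios by moving to dominating ones. Their evidence for strict dominance consists of a Q-Q plot of $Y-X$ against $X-Y$, a small value of $S_n^{st:wj}$ and a significant Student's t test. The best possible outcome of the first two checks is $S_n^{st:wj}=0$, which means that the empirical distribution satisfies the criterion exactly. For a pair chosen in advance, this outcome is informative by itself.

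**Example 1.** Let $(X,Y)$ be elliptical, with $E[Y]\le E[X]$ and $Y-X$ continuous. By Remark 3 below,
$$P(S_n^{st:wj}=0)\le p_n:=\binom{n}{\lfloor n/2\rfloor}2^{-n}\sim\sqrt{2/(\pi n)}.$$
For the 331 weekly returns used by those authors, $p_n\approx0.044$.

In portfolio selection, however, the weights are chosen after the data are seen. How many observations are needed before every dominance seen among the portfolios of $d$ assets is a true one?

Let us recall what is known about questions of this kind. The search for a dominating portfolio under the classical criteria was developed by Post (2003) and Kuosmanen (2004), and Arvanitis (2025) bounds the probability of false dominance in such searches under norm constraints. In geometric terms, one asks whether a random $m$-dimensional subspace of $\mathbb R^n$ meets a cone. For the positive orthant, which corresponds to outperforming in every period, the formula of Wendel (1962) gives a threshold at $n\approx2m$. For the cone of vectors with nonnegative partial sums, Kabluchko et al. (2017) obtain a threshold at $\log n\approx2m$ by counting Weyl chambers.

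The cone of weak joint dominance contains the orthant, so Wendel's formula gives a linear lower bound for our question. It is, however, a nonconvex union of a fraction $p_n$ of all the Weyl chambers of type $B_n$, and counting chambers gives no upper bound: a random plane already meets $2n^2p_n$ of them on average. To our knowledge, no threshold has been obtained for this criterion.

We prove that, for independent observations of nonsingular normal returns, the threshold is
$$\log n=(1+o(1))\,d\log d,$$
uniformly in the means and covariances. Equivalently, about $\log n/\log\log n$ assets suffice to produce a portfolio that passes all three checks without being an improvement. We also show that for some elliptical returns no sample size is enough.

The lower bound uses the second moment method for exceptional parameter values, as in Benjamini et al. (2003), combined with a spectral expansion, as in Schramm and Steif (2010). The difficulty specific to this criterion is that the observations are ranked by the absolute difference of the returns, and this ranking changes with the portfolio.

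Section 2 expresses dominance in a sample through a random walk and estimates its probability for two correlated samples. Section 3 proves the lower and upper bounds. Section 4 applies them to portfolios and gives the elliptical counterexample, and Section 5 lists some remaining questions.

## 2 Weak joint stochastic dominance in a sample

Throughout, $L=\log n$, and $C$ is an absolute constant that may change between occurrences. We write $q(t)=P(|\zeta|>t)$, where $\zeta$ is standard normal. For $t\ge0$, the function $q(t)e^{t^2/2}$ is decreasing and
$$q(t)\le e^{-t^2/2}\le C(1+t)q(t)\le Cq(t)^{9/10}.\tag{1}$$

**Definition 2.** For $x\in\mathbb R^n$ and $t\ge0$, let
$$N_x(t)=\sum_{i=1}^n\operatorname{sgn}(x_i)1\{|x_i|>t\},\qquad K_n=\{x:N_x(t)\ge0\text{ for all }t\ge0\}.$$
Given observations $(X_i,Y_i)$, we say that $Y$ *dominates $X$ in the sample* if $x=(Y_i-X_i)_{i\le n}$ belongs to $K_n$.

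Since $S_n^{st:wj}=n^{-1/2}\sup_{t\ge0}\{-N_x(t)\}$, this is the same as $S_n^{st:wj}=0$.

**Remark 3.** The set $K_n$ is a cone. It is preserved by permuting or increasing coordinates, and its boundary lies in finitely many hyperplanes.

Let the $x_i$ be independent with a common continuous distribution symmetric about zero. Let $U_k$ be the sum of the signs of the $k$ coordinates with largest absolute value. Then $U$ is a simple random walk, independent of the absolute values (see Butler, 1969), and $x\in K_n$ if and only if $\min_{k\le n}U_k\ge0$. By the reflection principle, for integers $r,\ell\ge0$,
$$P\Big(\min_{k\le\ell}U_k\ge-r\Big)=P(-r\le U_\ell\le r+1)\le(r+1)p_\ell\le\frac{r+1}{\sqrt{\ell+1}}.\tag{2}$$
In particular, $P(x\in K_n)=p_n\ge1/(2\sqrt n)$.

We need a version of (2) for a moving boundary. Estimates of this type are classical (see Uchiyama, 1980), and the following form has a short proof.

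**Proposition 4.** *Let $0\le j_0\le J$ and $r\ge0$ be integers, and let $\beta_j\ge0$ for $j_0<j\le J$. The probability that a simple random walk satisfies*
$$U_k\ge-r\quad(k\le2^{j_0}),\qquad U_k\ge-\beta_j2^{j/2}\quad(2^{j-1}\le k\le2^j,\ j_0<j\le J)\tag{3}$$
*is at most $2(r+1)2^{-J/2}\exp(2\sum_j\beta_j)$.*

*Proof.* Put $r_{j_0}=r$ and $r_j=\lfloor\beta_j2^{j/2}\rfloor$ for $j>j_0$. Let $E_j$ be the event that the constraints with index at most $j$ hold, and let $h_j=E[(U_{2^j}+r_j+1)1_{E_j}]$. Optional stopping at the level $-r_j-1$ gives $h_{j_0}=r+1$ and, for $j>j_0$,
$$h_j=E[(U_{2^{j-1}}+r_j+1)^+1_{E_{j-1}}]\le h_{j-1}+r_jP(E_{j-1}).$$
By (2) and the Markov property, $P(E_j)\le2^{-(j-1)/2}h_j$ for every $j\ge j_0$. Hence $h_j\le(1+2\beta_j)h_{j-1}$, and the result follows. ∎

The next result shows that dominance in two correlated normal samples is independent up to a power of $\log n$. Let $(x_i,y_i)$, $i\le n$, be independent standard bivariate normal vectors with correlation $\rho$, and put $p_n(\rho)=P(x\in K_n,\,y\in K_n)$.

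**Proposition 5.** *For $n\ge3$ and $0\le\rho<1$,*
$$np_n(\rho)\le CL^{100/(1-\rho^2)}\qquad\text{and}\qquad np_n(1/10)\le CL^{7/5}.$$

*Proof.* We may assume that $n$ exceeds an absolute constant. Put $\gamma=(1-\rho)/(1+\rho)$ and $\kappa=9\gamma/10$, so that $\kappa\ge(1-\rho^2)/5$. If $n^\kappa<L^{20}$, the first bound is trivial. We therefore assume $n^\kappa\ge L^{20}$, which holds for $\rho=1/10$ and implies $\kappa\ge1/L$. We shall prove that
$$np_n(\rho)\le C\kappa^{-2}(L/\kappa^2)^{1/\kappa}.\tag{4}$$
This gives both bounds, because the right side is at most $CL^{5/\kappa}$, and $1/\kappa=110/81<7/5$ when $\rho=1/10$.

The idea is to assign each observation to the sample in which it is larger. Let $I=\{i:|x_i|>|y_i|\}$. Let $U$ be the walk formed by $\operatorname{sgn}(x_i)$, $i\in I$, in decreasing order of $|x_i|$. Let $U'$ be formed by $\operatorname{sgn}(y_i)$, $i\notin I$, in decreasing order of $|y_i|$. Extend both walks by independent fair signs. Given
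$$\mathcal F=\sigma\big(|x_i|,|y_i|,\operatorname{sgn}(x_iy_i):i\le n\big),$$
the signs of the $x_i$ are independent and fair. Thus $U$ and $U'$ are independent simple random walks. The terms that they omit are
$$V(t)=\sum_{i\notin I}\operatorname{sgn}(x_i)1\{|x_i|>t\},\qquad V'(t)=\sum_{i\in I}\operatorname{sgn}(y_i)1\{|y_i|>t\}.$$

Let $j_0$ and $J$ be the largest integers with $2^{j_0}\le n^{\kappa/4}$ and $2^J\le n(\kappa^2/L)^{1/\kappa}$. Since $(L/\kappa^2)^{1/\kappa}\le L^{3/\kappa}\le n^{3/20}$, we have
$$L^5/2\le2^{j_0}\le2^J\le n/L.$$
For $j_0\le j\le J$, define $t_j$ by $nq(t_j)=2^{j+2}$, and let $z_j$ be the number of indices with $\min(|x_i|,|y_i|)>t_j$. For such an index, $|x_i+y_i|$ or $|x_i-y_i|$ exceeds $2t_j$. Hence, by (1),
$$E[z_j]\le2nq\big(t_j\sqrt{1+\gamma}\big)\le2nq(t_j)e^{-\gamma t_j^2/2}\le\lambda_j:=C2^j(2^j/n)^\kappa.$$
In particular, $\lambda_{j_0}\le Cn^{-\kappa/2}\le n^{-\kappa/3}$.

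For each $j$, each of the following statements fails with probability at most $2n^{-3}$.

1. At least $2^j$ indices in $I$ have $|x_i|>t_j$, and at least $2^j$ indices outside $I$ have $|y_i|>t_j$. This follows from Chernoff's bound, as both counts are binomial with mean at least $nq(t_j)/2=2^{j+1}$.
2. $z_{j_0}\le r:=\lceil9/\kappa\rceil$. Indeed, $P(z_{j_0}\ge r)\le\lambda_{j_0}^r$.
3. $z_j\le C(\lambda_j+L)$, by Chernoff's bound.
4. $V(t)$ and $V'(t)$ are at most $\sqrt{6Lz_j}$ for all $t\ge t_j$. Given $\mathcal F$, each runs through the partial sums of at most $z_j$ fair signs, so Hoeffding's maximal inequality applies.

All these statements therefore hold together with probability at least $1-n^{-2}$. Suppose that they do and that $x,y\in K_n$. For $k\le2^j$, there is a $t\ge t_j$ such that exactly $k$ indices of $I$ have $|x_i|>t$, and then $0\le N_x(t)=U_k+V(t)$. Thus $U$, and likewise $U'$, satisfies (3) with
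$$\beta_j=C\big(\sqrt L\,(2^j/n)^{\kappa/2}+L2^{-j/2}\big).$$
By the choice of $J$, we have $\sum_j\beta_j\le C\big(\kappa^{-1}\sqrt L\,(2^J/n)^{\kappa/2}+1\big)\le C$. Proposition 4 and the independence of $U$ and $U'$ give $p_n(\rho)\le n^{-2}+C\kappa^{-2}2^{-J}$, which proves (4). ∎

## 3 Bounds for the existence of a dominating direction

In this section, $G$ is an $n\times m$ matrix whose rows $g_1,\dots,g_n$ are independent standard normal vectors, and $\mathbb S$ is the unit sphere of $\mathbb R^m$. We ask whether $Gw\in K_n$ for some $w\in\mathbb S$. The lower bound is stated for subcones of $K_n$, so that the t test can be included later.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $3\le n\le(c(m+2))^{m+2}$ and $0<\alpha\le1$. Let $B\subseteq K_n$ be an open cone, invariant under permutations, with standard normal probability $p_B\ge\alpha p_n$. Then*
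$$P(Gw\in B\text{ for some }w\in\mathbb S)\ge1-\frac{C}{\alpha^2\sqrt m}.$$

*Proof.* Take $A=3200$ and $c=1/(8A)$. We may assume that $m$ is large, so that $L\le2m\log m$ and $\log L\le2\log m$. Let $Z$ be the normalized surface measure of $\{w\in\mathbb S:Gw\in B\}$. Then $E[Z]=p_B\ge\alpha/(2\sqrt n)$. By Chebyshev's inequality, it suffices to prove that $n\operatorname{Var}[Z]\le C/\sqrt m$.

For $x,y$ as in Proposition 5 and any $\rho\in[-1,1]$, the Hermite expansion gives
$$P(x\in B,\,y\in B)=\sum_{k\ge0}W_k\rho^k,$$
where $W_k\ge0$ is the squared norm of the component of degree $k$ of $1_B$ (see O'Donnell, 2014, Chapter 11). Now let $\rho$ be the inner product of two independent uniform points of $\mathbb S$. It is symmetric, with $E[\rho^2]=1/m$ and $E[\rho^4]\le3/m^2$. Moreover, $\operatorname{Var}[Z]=\sum_{k\ge1}W_{2k}E[\rho^{2k}]$. Splitting the terms of degree at least four according to whether $|\rho|\le1/10$, we obtain
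$$n\operatorname{Var}[Z]\le\frac{nW_2}{m}+\frac{3\cdot10^4}{m^2}\,np_n(1/10)+E\big[np_n(|\rho|)1\{|\rho|>1/10\}\big].\tag{5}$$
By Proposition 5, the second term is at most $CL^{7/5}/m^2\le C/\sqrt m$.

Next, we bound the first term. Let $U$ be the walk of Remark 3, and put $M_k=(U_k+1)1\{\min_{l\le k}U_l\ge0\}$. This is a simple random walk started at 1 and absorbed at 0, so
$$E[M_k]=1,\qquad E[M_k^2]=1+\sum_{l<k}p_l\le1+2\sqrt k,\qquad E[M_k^3]=1+3k.$$
By (2), for $1\le k\le n$,
$$E[U_k^21_{K_n}(x)]\le\min\Big\{E[M_k^2],\frac{E[M_k^3]}{\sqrt{n-k+1}}\Big\}\le\frac{6k}{\sqrt n},$$
where the first expression is used for $k\ge n/2$ and the second otherwise. The number of indices with $|x_i|>t$ is independent of $U$ and has mean $nq(t)$. Therefore $E[N_x(t)^21_{K_n}]\le6\sqrt n\,q(t)$. Since $s:=\sum_ix_i=\int_0^\infty N_x(t)\,dt$, Minkowski's inequality gives $E[s^21_B]\le C\sqrt n$.

Because $B$ is a cone, $1_B(x)$ is independent of $\|x\|$. Permutation invariance then gives $E[(x_i^2-1)1_B]=0$ and
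$$n(n-1)\,\big|E[x_1x_21_B]\big|=\big|E[s^21_B]-np_B\big|\le C\sqrt n.$$
Hence $W_2=\binom n2E[x_1x_21_B]^2\le C/n$, and the first term of (5) is at most $C/m$.

Finally, we bound the third term. Put $u=1-\rho^2$. The density of $\rho$ is at most $\sqrt m\,u^{(m-3)/2}$, and we distinguish two ranges.

- Let $A/m\le u\le0.99$. By concavity, $u\log(1/u)\ge A\log m/(2m)$ for large $m$, so $L^{100/u}\le u^{-m/8}$. By Proposition 5, the integrand is at most $C\sqrt m\,(0.99)^{m/4}$.
- Let $u<A/m$. Here we use $np_n(|\rho|)\le np_n\le\sqrt n\le(2cm)^{(m+2)/2}$. The integrand is at most $m^3(2cA)^{(m-3)/2}=m^32^{3-m}$.

Both bounds are exponentially small in $m$, which completes the proof. ∎

The next result shows that this range of $n$ is optimal on the logarithmic scale.

**Theorem 7.** *For all $m\ge1$ and all $n$ larger than an absolute constant,*
$$P(Gw\in K_n\text{ for some }w\in\mathbb S)\le n^{-1/2}\big(9L\log^{14}L\big)^{m/2}e^{CL/\log L}.$$

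*Proof.* We may assume $m\le L$, since otherwise the bound exceeds one. Put
$$H_{w,t}=\{g:\langle g,w\rangle>t\},\qquad f_{w,t}=1_{H_{w,t}}-1_{-H_{w,t}},\qquad N(w,t)=\sum_if_{w,t}(g_i)=N_{Gw}(t).$$
Let $j_0=\lceil6\log_2L\rceil$ and $J=\lfloor\log_2n\rfloor$. The index $j$ ranges over $j_0<j\le J$. We show that a dominating direction forces some point of a small net to be nearly dominating, on average over $j$.

*Step 1: nearby half-spaces.* Let $t,t'\in[0,\sqrt{2L}]$, and suppose that $\|w-w'\|$ and $|t-t'|$ are at most $\delta\le L^{-1/2}$. Then
$$P(H_{w,t}\,\triangle\,H_{w',t'})\le C\delta\sqrt L\,q(t).\tag{6}$$
To see this, project on the plane of $w$ and $w'$, and let $\theta$ be their angle. The projected radius exceeds $t$ with probability $e^{-t^2/2}$. Given the radius, $H_{w,t}$ and $H_{w',t}$ are arcs that differ by a rotation through $\theta$. Their symmetric difference therefore has probability at most $(\theta/\pi)e^{-t^2/2}$. Changing $t$ to $t'$ adds at most $C\delta e^{-t^2/2}$, because $t\delta\le\sqrt2$. Now (1) gives (6).

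*Step 2: small perturbations.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. Suppose that a class of sets picks out at most $T$ subsets of any $2n$ points, and put $\Lambda=\log(4nT)$. Then, with probability at least $1-2/n$, every set $\Delta$ of the class satisfies
$$\big|\#\{i:g_i\in\Delta\}-nP(\Delta)\big|\le C\big(\sqrt{nP(\Delta)\Lambda}+\Lambda\big).\tag{7}$$
We take the sets $H\setminus H'$, where $H$ and $H'$ are open half-spaces or empty. Then $T\le(2n+1)^{2m+2}$, so $\Lambda\le CL^2$.

Since $2^{j_0}\ge L^6$, inequality (7) has two consequences. First,
$$2^{j-1}\le\#\{i:|\langle g_i,w\rangle|>t\}\le2^j\quad\Longrightarrow\quad1\le nq(t)\le2^{j+1},\tag{8}$$
and in that case $t\le\sqrt{2L}$ by (1). Second, let $nq(t)\le2^{j+1}$, and let $(w,t)$ and $(w',t')$ be as in Step 1 with $\delta=L^{-5}$. The difference $N(w,t)-N(w',t')$ is a signed sum of four counts as in (7), whose means cancel. By (6),
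$$|N(w,t)-N(w',t')|\le C\big(L^{-5/4}2^{j/2}+L^2\big)\le C2^{j/2}/L.\tag{9}$$

*Step 3: reduction to a coarse net.* Put $\eta=\log^{-7}L$. Choose an $(\eta/\sqrt L)$-net $\mathcal V$ and an $L^{-5}$-net $\mathcal W$ of $\mathbb S$, with
$$|\mathcal V|\le(3\sqrt L/\eta)^m=(9L\log^{14}L)^{m/2},\qquad|\mathcal W|\le(3L^5)^m.$$
For each $w'\in\mathcal W$, fix a nearest point $v(w')\in\mathcal V$. Let $\mathcal T=L^{-5}\mathbb Z\cap[0,\sqrt{2L}]$, and consider all the functions
$$F=\sum_{j\in\mathcal J}2^{-j/2}\big(f_{w',t_j}-f_{v(w'),t_j}\big),$$
where $w'\in\mathcal W$, $\mathcal J\subseteq\{j_0+1,\dots,J\}$, and each $t_j\in\mathcal T$ satisfies $nq(t_j)\le2^{j+2}$. There are at most $(3L^5)^m(L^6+1)^J\le e^{CL\log L}$ such functions. Each has mean zero and satisfies $|F|\le CL^{-3}$. By (6),
$$nE[F^2]\le C\eta\sum_{j,j'}2^{-(j+j')/2}\,2^{\min(j,j')}\le C\eta L.$$
Bernstein's inequality and a union bound show that, with probability at least $1-1/n$, all of them satisfy
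$$\sum_iF(g_i)\le C\big(L\sqrt{\eta\log L}+1\big)\le CL/\log^3L.\tag{10}$$

For $v\in\mathcal V$, let $U^v$ be the walk of Remark 3 associated with $Gv$, and put
$$\beta_j(v)=2^{-j/2}\max_{2^{j-1}\le k\le2^j}(-U^v_k)^+.$$
Suppose that (7) and (10) hold and that $Gw\in K_n$. Take $w'\in\mathcal W$ within $L^{-5}$ of $w$, and put $v=v(w')$. If $\beta_j(v)>0$, then by (8) there is a $t$ with $N(v,t)=-2^{j/2}\beta_j(v)$ and $1\le nq(t)\le2^{j+1}$. Round $t$ down to $t_j\in\mathcal T$. Then $nq(t_j)\le2^{j+2}$ by (6). Since $N(w,t)\ge0$, two applications of (9) give
$$2^{j/2}\beta_j(v)\le N(w,t)-N(v,t)\le N(w',t_j)-N(v,t_j)+C2^{j/2}/L.$$
Dividing by $2^{j/2}$, summing over these $j$ and using (10), we obtain
$$\sum_j\beta_j(v)\le CL/\log^3L.\tag{11}$$

*Step 4: one point of the net.* Fix $v\in\mathcal V$, and put $l_j=\lfloor\beta_j(v)\log L\rfloor$. Under (11), these nonnegative integers have sum at most $CL/\log^2L$. The number of possible sequences $(l_j)$ is therefore at most
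$$(J+1)^{CL/\log^2L}\le e^{CL/\log L}.$$
When a given sequence occurs, $U^v$ satisfies (3) with $r=2^{j_0}\le2L^6$ and $\beta_j=(l_j+1)/\log L$. These $\beta_j$ have sum at most $CL/\log L$. By Proposition 4, the probability of (11) is at most $n^{-1/2}e^{CL/\log L}$. We conclude by summing over $v\in\mathcal V$ and adding $3/n$ for the failure of (7) or (10). ∎

## 4 An application to portfolio selection

Let $\mathbf R$ be the vector of returns of $d$ assets, of which $n$ independent copies are observed. A portfolio is a vector of nonnegative weights with sum one. For portfolios $\mathbf a\ne\mathbf b$, put $X=\langle\mathbf a,\mathbf R\rangle$ and $Y=\langle\mathbf b,\mathbf R\rangle$. We call $(\mathbf a,\mathbf b)$ *spurious* if $Y$ dominates $X$ in the sample but $E[Y]\le E[X]$. For elliptical returns, this last inequality means that in fact $Y\le_{\rm st:wj}X$.

**Theorem 8.** *Let $\mathbf R\sim N(\mu,\Sigma)$ with $\Sigma$ nonsingular, and let $c$ be as in Theorem 6.*

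*(i) Let $3\le n\le(cd)^d$ and $0<\alpha<1$, and let $\mathbf a$ have positive weights. With probability at least $1-C/(\alpha^2\sqrt d)$, there is a portfolio $\mathbf b$ such that $(\mathbf a,\mathbf b)$ is spurious and the one-sided paired t test of level $\alpha$ declares $E[Y]>E[X]$. If the asset means are not all equal, $\mathbf b$ can also be chosen with $E[Y]<E[X]$.*

*(ii) If $d$ exceeds an absolute constant and $n\ge(d\log^{16}d)^d$, the probability that any spurious pair exists is at most $e^{-d}$. For every fixed $d$, it is at most $n^{-1/2+o(1)}$ as $n\to\infty$.*

*Proof.* Choose a $d\times(d-1)$ matrix $Q$ whose columns span the vectors with sum zero and such that $Q^t\Sigma Q$ is the identity. Writing $\mathbf b-\mathbf a=Qw$, we have
$$Y_i-X_i=\langle g_i,w\rangle+\langle\nu,w\rangle,$$
where the vectors $g_i=Q^t(\mathbf R_i-\mu)$ are standard normal and $\nu=Q^t\mu$. Moreover, $\nu=0$ if and only if all the asset means are equal.

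(i) The rejection region of the t test has the form $\{x:\sum_ix_i>\tau\|x\|\}$. Let $B$ be its intersection with the interior of $K_n$. Given the absolute values of a standard normal sample, rejection and membership in $K_n$ are increasing events of independent signs, and the second has conditional probability $p_n$. Such events are positively correlated (Harris, 1960), so $p_B\ge\alpha p_n$.

Apply Theorem 6 in a subspace of $\nu^\perp$ of dimension $m=d-2$. With the stated probability, there is a $w$ with $\langle\nu,w\rangle=0$ whose vector of differences lies in $B$. If $\nu\ne0$, replace $w$ by $w-\varepsilon\nu$. For small $\varepsilon>0$, the differences remain in the open set $B$, while their true mean becomes negative. Finally, since $B$ is a cone, we can shrink $w$ until $\mathbf b=\mathbf a+Qw$ has positive weights.

(ii) For a spurious pair we have $\langle\nu,w\rangle\le0$. As $K_n$ is preserved by increasing coordinates, $Gw\in K_n$. Theorem 7 with $m=d-1$ now gives the statement for fixed $d$. It also gives the bound $e^{-d}$ whenever
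$$d(\log L+14\log\log L+5)+2CL/\log L\le L.$$
At $L=d(\log d+16\log\log d)$, the left side equals $d(\log d+15\log\log d+O(1))$, so the inequality holds for large $d$. The left side divided by $L$ is decreasing from that point on, which completes the proof. ∎

**Remark 9.** Part (i) concerns checks that are not adjusted for the search over portfolios. It does not affect a pair fixed in advance, and it does not exclude simultaneous procedures whose critical values grow with $d$, such as those based on Hotelling's $T^2$. The constants have not been optimized, so the theorem describes growth in $d$ and gives no numerical guidance for a small market.

In the population, the criterion behaves in the same way for all elliptical distributions. One might therefore expect part (ii) to hold for all of them, perhaps with another threshold. We now show that it does not.

**Counterexample 10.** *Let $d\ge8$ and $\mathbf R=\mu+\Sigma^{1/2}\xi$, where $\Sigma$ is positive definite and $\xi$ is uniform on the unit ball of $\mathbb R^d$. There is a $c_d>0$ such that, for every $n\ge1$, a spurious pair exists with probability at least $c_d$.*

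*Proof.* Take a $(d-2)$-dimensional space of vectors $h$ with sum zero and $\langle h,\mu\rangle=0$. Let $w$ range over the unit sphere of its image under $\Sigma^{1/2}$, and put
$$A_w=\{(\langle w,\xi_i\rangle)_{i\le n}\in K_n\}.$$
Each $A_w$ has probability $p_n$, and when it occurs it yields a spurious pair. We claim that, if the lines through $w$ and $w'$ form an angle $\theta\in(0,\pi/2]$, then
$$P(A_w\cap A_{w'})\le C_d\,n^{-1}\theta^{-(d+1)/2}.\tag{12}$$
If $n\theta^{d+1}<1$, this follows from $p_n\le n^{-1/2}$. We therefore assume that $n\theta^{d+1}\ge1$.

For $0<\phi\le\pi/2$, the double cap $D_w(\phi)=\{\xi:\|\xi\|\le1,\ |\langle w,\xi\rangle|>\cos\phi\}$ has probability of order $\phi^{d+1}$. The sets $D_1=D_w(\theta/2)$ and $D_2=D_{w'}(\theta/2)$ are disjoint.

Suppose first that $\theta\le\pi/4$. Then $D_2\subseteq D_w(3\theta/2)$, and $\langle w,\xi\rangle\langle w',\xi\rangle$ has constant sign on $D_2$. Put $D_3=D_w(3\theta/2)\setminus(D_1\cup D_2)$, and let $D_4$ be the rest of the ball, whose probability is bounded below. Let $n_l$ be the number of observations in $D_l$.

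Condition on the unordered pairs $\{\xi_i,-\xi_i\}$, so that the four regions carry independent fair signs. On $A_w\cap A_{w'}$, the walk of $w$ on $D_1$ and the walk of $w'$ on $D_2$ stay nonnegative. Call these events $E_1$ and $E_2$, and call the final positions $T_1$ and $T_2$. Let $T_3$ be the sum of $\operatorname{sgn}\langle w,\xi_i\rangle$ over $D_3$. The walk of $w$ on $D_4$ must then stay at or above $-(T_1+T_2+|T_3|)$. Since $E[(T_l+1)1_{E_l}]=1$ for $l=1,2$, inequality (2) bounds the conditional probability by
$$(n_4+1)^{-1/2}\big(p_{n_1}+p_{n_2}+p_{n_1}p_{n_2}\sqrt{n_3}\big).$$
A binomial variable $k$ with mean $\lambda$ satisfies $E[(k+1)^{-2}]\le2/\lambda^2$ and $E[k^2]\le(1+\lambda)^2$. Using $p_k\le(k+1)^{-1/2}$ and Hölder's inequality with exponents 4, we obtain (12). If $\theta>\pi/4$, the events $E_1$ and $E_2$ alone give the bound $E[p_{n_1}p_{n_2}]\le C_d/n$, which is enough.

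Let $Z$ be the normalized measure of the set of $w$ for which $A_w$ occurs. The angle between two independent uniform lines has density at most $C_d\theta^{d-4}$. By (12),
$$E[Z^2]\le\frac{C_d}{n}\int_0^{\pi/2}\theta^{(d-9)/2}\,d\theta,$$
and the integral is finite for $d\ge8$. Hence $P(Z>0)\ge p_n^2/E[Z^2]\ge c_d$. ∎

## 5 Conclusions and future research

For a pair of normal returns fixed in advance, spurious weak joint dominance has probability $O(n^{-1/2})$. We have shown that excluding it among all the portfolios of $d$ normal assets takes $d^{(1+o(1))d}$ observations, and that for some elliptical returns no number of observations excludes it. Two questions remain open.

**1. The width of the transition:** Theorem 8 places the critical value of $n^{1/d}$ between $cd$ and $d\log^{16}d$. We have not determined its exact order.

**2. Other elliptical distributions:** Counterexample 10 shows that the answer depends on the radial distribution, in contrast with Wendel's formula. It would be useful to find the threshold for multivariate Student returns, where the proof of Proposition 5 fails because of tail dependence.
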